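# Opacity with A Priori Unknown Supervisors: Whether Some Public Memory Bound Suffices Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study current-state opacity of a discrete-event system whose deterministic supervisor is hidden from the intruder, but whose control decisions are overheard. Cui, Ma, Giua and Yin solved the synthesis problem in this setting for an intruder that regards supervisors of every size as possible. We ask whether their guarantee can be kept when some bound on the supervisor's memory is public, the designer being free to choose the bound. First, we give a fixed plant for which their problem is solvable, yet no supervisor is opaque under any bound. Second, although opacity under a given bound is decidable, we prove that the existence of a sufficient bound is undecidable. This holds for synthesis, and for verification of one fixed two-state supervisor, over a fixed alphabet and under full observation. In particular, the least sufficient bound exceeds every computable function of the plant size on some plants. Finally, we determine exactly which inclusions among the observable, controllable and intruder-visible event sets restore decidability. All results hold for both observation-triggered and decision-triggered issuance.

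*Index Terms:* Discrete-event systems, supervisory control, opacity, undecidability.

## I. Introduction

### A. Motivations

Opacity requires every secret behavior to have an innocent explanation that an intruder cannot rule out [2]. If the intruder overhears the decisions of a supervisor that it does not know, an explanation has two parts: a run of the plant, and a supervisor that would have issued the same decisions along that run.

Cui, Ma, Giua and Yin [1] introduced this *a priori unknown supervisor* setting, and they allow any supervisor to serve in an explanation. The decisions of a two-state controller may therefore be explained by a machine that stores the entire overheard sequence. An intruder that knows the controller's hardware will eventually reject such explanations. It is natural to hope that this can be repaired by using large enough hardware, perhaps of the doubly exponential size that suffices for synthesis in [1]. We show that it cannot be repaired in general, and that no algorithm recognizes the plants for which it can.

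### B. Status and Challenges

**Knowledge of the Supervisor.** Synthesis is decidable when the intruder ignores the supervisor [3]. For a public supervisor whose decisions are not overheard, it is decidable under restrictions on the event sets that cover full observation [4]. Opacity of a given supervisor with insecure control channels is studied in [5]. The solution in [1] needs no restriction on the event sets. Attackers that reason about all supervisors consistent with their observations also appear in [6], in the context of covert attacks. To our knowledge, opacity against an intruder that knows only a size bound on the supervisor has not been studied.

**The Difficulty.** In [1], one innocent run can explain many different decision sequences, each with its own supervisor. With finitely many candidate supervisors, explanations become a resource, because a supervisor and a run together produce only one decision sequence. We must therefore count explanations, whereas a state estimate records only whether one exists.

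**Related Techniques.** We borrow three ideas. Repeating a simulated computation in order to exhaust an unknown initial resource is the method of Almagor et al. [7] for one-counter nets. Testing an equality through two opposite exponentials comes from probabilistic automata [8], [9]. Turning a counting inequality into a finite-state machine is the idea of state splitting [10], and a related count is used by Chatterjee and Piterman [11] to cover a language by the outputs of a system.

These results do not apply directly. In a one-counter net only the best run matters, whereas explanations add up. Probabilities can be divided indefinitely, whereas explanations cannot. In our reduction a correct computation preserves the average number of explanations exactly, and the secret is lost because they are indivisible.

### C. Our Results and Contributions

Call a supervisor *boundedly opaque* if, for some $m$, it has at most $m$ states and keeps the secret from an intruder that knows this bound. Supervisors are deterministic throughout. We prove the following for both issuance mechanisms of [1].

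- **Separation.** A fixed plant has an opaque supervisor in the sense of [1], but no boundedly opaque one. Under a public bound $m$, the guarantee of [1] always lasts for a number of observations linear in $m$, and this order is tight (Proposition 1 and Theorem 1).
- **Undecidability.** Verification and synthesis of boundedly opaque supervisors are complete for the recursively enumerable (r.e.) sets. Hardness holds with a fixed alphabet, one secret state, full observation, and a fixed two-state supervisor that is known to be opaque in the sense of [1]. No computable function of the plant size bounds the least sufficient $m$ (Theorem 2).
- **Classification.** Consider the classes of instances defined by inclusions among the observable events $\Sigma_o$, the controllable events $\Sigma_c$ and the intruder-visible events $\Sigma_a$. Verification is decidable exactly when the inclusions imply $\Sigma_o\subseteq\Sigma_a$. Synthesis is decidable exactly when they imply one of $\Sigma_o\subseteq\Sigma_a$, $\Sigma_c\subseteq\Sigma_a$ and $\Sigma_a\subseteq\Sigma_c$ (Theorem 3).

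### D. Organization

Sections II and III give the model and the problems. Section IV develops the counting tools and proves the separation. Section V proves undecidability, Section VI gives the classification, and Section VII concludes.

## II. Preliminaries

### A. System Model

A plant is a finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial deterministic transition function and generated language $\mathcal L(G)$. We abbreviate $\delta(x_0,s)$ to $\delta(s)$. An instance also specifies secret states $X_S\subseteq X$ and sets $\Sigma_o,\Sigma_c,\Sigma_a\subseteq\Sigma$. Events in $\Sigma_a$ are *visible*, and the others are *hidden*. The natural projections onto $\Sigma_o$ and $\Sigma_a$ are $P_o$ and $P_a$. We put $\Sigma_{uc}=\Sigma\setminus\Sigma_c$.

### B. Supervisory Control

A *supervisor* consists of a set $\Sigma_o^S\subseteq\Sigma$ of observed events and a map $S:(\Sigma_o^S)^*\to2^\Sigma$. We write $S[s]$ for its decision on the projection of $s$ onto $\Sigma_o^S$. The closed-loop language $\mathcal L(S/G)$ consists of the strings $\sigma_1\cdots\sigma_n\in\mathcal L(G)$ with $\sigma_k\in S[\sigma_1\cdots\sigma_{k-1}]$ for all $k$.

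A supervisor is *admissible* if $\Sigma_o^S=\Sigma_o$ and each of its decisions contains $\Sigma_{uc}$. The designer must use an admissible supervisor. As in [1], the intruder knows neither $\Sigma_o$ nor $\Sigma_c$, so it also considers the others.

Let $\mathbb S$ be the set of all supervisors. Let $\mathbb S_m$ be the finite set of those computed by a Moore machine with at most $m$ states. For $\gamma\subseteq\Sigma$, let $S_\gamma\in\mathbb S_1$ be the supervisor that observes the same events as $S$ and always outputs $\gamma$.

### C. Information-Flow of the Intruder

Let $s\sigma\in\mathcal L(S/G)$. Under *observation-triggered* issuance, a decision is issued at this occurrence of $\sigma$ if $\sigma\in\Sigma_o^S$. Under *decision-triggered* issuance, it is issued if $S[s\sigma]\ne S[s]$. We fix either mechanism.

The *flow* [1] is defined by $\mathbb P_S(\epsilon)=(\epsilon,S[\epsilon])$ and

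$$
\mathbb P_S(s\sigma)=
\begin{cases}
\mathbb P_S(s)\,(P_a(\sigma),S[s\sigma])&\text{if a decision is issued,}\\
\mathbb P_S(s)\,(\sigma,\epsilon)&\text{if none is issued and }\sigma\in\Sigma_a,\\
\mathbb P_S(s)&\text{otherwise.}
\end{cases}
$$

We use three elementary facts.

- **F1.** The flow $\mathbb P_S(s)$ determines $P_a(s)$. It contains every decision in force along $s$, and its last decision is $S[s]$.
- **F2.** If $\mathbb P_S(s)=\mathbb P_{S'}(t)$, the same equality holds for the prefixes of $s$ and $t$ that end with their $k$-th visible events.
- **F3.** If $\mathbb P_S(s)=\mathbb P_{S'}(t)$ and $s,t\in\gamma^*$, then $\mathbb P_{S_\gamma}(s)=\mathbb P_{S'_\gamma}(t)$.

F1 and F2 are immediate. For F3 under observation-triggered issuance, the new flows arise by overwriting every decision with $\gamma$. Under decision-triggered issuance, they depend only on $P_a(s)=P_a(t)$.

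## III. Opacity with a Public Memory Bound

We describe the intruder's prior knowledge by a class $\mathcal H\subseteq\mathbb S$ that contains the true supervisor.

**Definition 1 (Explanations).** An *explanation* of a flow $\alpha$ in $\mathcal H$ is a pair $(S',t)$ with $S'\in\mathcal H$, $t\in\mathcal L(S'/G)$ and $\mathbb P_{S'}(t)=\alpha$. It is *innocent* if $\delta(t)\notin X_S$.

**Definition 2 (Opacity Relative to a Class).** A supervisor $S$ is *$\mathcal H$-opaque* if $S\in\mathcal H$ and, for every $s\in\mathcal L(S/G)$, the flow $\mathbb P_S(s)$ has an innocent explanation in $\mathcal H$. We call $S$

- *opaque* if it is $\mathbb S$-opaque;
- *$m$-opaque* if it is $\mathbb S_m$-opaque;
- *boundedly opaque* if it is $m$-opaque for some $m$.

The first notion is that of [1, Definitions 2 and 3, and Section VI]. Enlarging $\mathcal H$ preserves opacity, so bounded opacity is the weakest requirement that tolerates a public memory bound.

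**Problem 1 (Verification).** Given an instance and a finite-state admissible supervisor, decide whether the supervisor is boundedly opaque.

**Problem 2 (Synthesis).** Given an instance, decide whether a boundedly opaque admissible supervisor exists.

**Proposition 1.**

1. Given an instance, $m$ and $S\in\mathbb S_m$, it is decidable whether $S$ is $m$-opaque. Hence Problems 1 and 2 are r.e.
2. If a flow with $n$ entries has an innocent explanation, then it has one in $\mathbb S_{n|X|}$.
3. (After [1].) The existence of an opaque admissible supervisor is decidable. If one exists, then a finite-state one exists.

*Proof.* The proof is given in the Appendix. ∎

By part 2, an opaque supervisor in $\mathbb S_m$ keeps the secret under the public bound $m$ on all flows with at most $m/|X|$ entries.

## IV. Counting Explanations

### A. A Plant with Two Branches

We build plants in which every opaque supervisor must broadcast a stream of hidden bits. An innocent explanation must reproduce that stream from the hidden choices available in a second branch.

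Let $A$ be a finite alphabet. The construction has two parameters:

- a prefix-closed language $K\subseteq A^*$, generated by a partial deterministic finite automaton $(Y,A,\eta,y_0)$;
- a finite directed multigraph $\mathcal N$ with vertex set $Q$, start vertex $q_0$ and edge set $E$. Edges are labelled by letters of $A$, and each vertex has at least one outgoing edge for each letter.

The plant $G(K,\mathcal N)$ has the events

$$
\Sigma_a=A\cup\{\triangleright,p,p_0,p_1,\bot\},\qquad
\Sigma_c=E\cup\{r_0,r_1,c_0,c_1\},\qquad
\Sigma=\Sigma_a\cup\Sigma_c\cup\{g,h\},
$$

where all unions are disjoint. We allow either $\Sigma_o=\Sigma$ or $\Sigma_o=\Sigma_c$.

The notation $x\xrightarrow{\sigma\sigma'}x'$ stands for two transitions through a new state that depends only on $(x,\sigma)$. For $y\in Y$ and $i,j\in\{0,1\}$, the *real branch* is

$$
x_0\xrightarrow{h\,\triangleright}(y_0,0),\qquad
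(y,i)\xrightarrow{r_j\lambda}(\eta(y,\lambda),j)\quad\text{if }\eta(y,\lambda)\text{ is defined},
$$

$$
(y,i)\xrightarrow{h\,p_j}z,\qquad (y,i)\xrightarrow{h\,p}z,\qquad (y,i)\xrightarrow{c_{1-i}\bot}z.
$$

For $q\in Q$, $j\in\{0,1\}$ and each edge $e$ from $q$ to $q'$ with label $\lambda$, the *cover branch* is

$$
x_0\xrightarrow{g\,\triangleright}q_0,\qquad q\xrightarrow{e\,\lambda}q',\qquad
q\xrightarrow{r_jp_j}z',\qquad q\xrightarrow{c_jp}z'.
$$

No transition leaves $z$ or $z'$, and $X_S=\{z\}$.

A *real string* and a *cover string* are strings of $\mathcal L(G)$ of the respective forms

$$
s=h\triangleright r_{i_1}\lambda_1\cdots r_{i_n}\lambda_n,\qquad
t=g\triangleright e_1\lambda_1\cdots e_n\lambda_n. \tag{1}
$$

Each has $n$ *steps* and the *word* $\lambda_1\cdots\lambda_n$. The *bits* of $s$ are $i_1,\dots,i_n$. Its *last bit* is $i_n$, or $0$ if $n=0$. A word of length $n$ in $K$ is the word of exactly $2^n$ real strings.

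Put $\gamma_i=\Sigma\setminus\{c_{1-i}\}$. The *echo supervisor* $S^*$ observes $\Sigma_o$, has states $0$ and $1$, starts in state $0$, and outputs $\gamma_i$ in state $i$. The event $r_j$ takes it to state $j$, and all other events leave its state unchanged. It is admissible.

### B. A Necessary Condition

Given a supervisor $S$, a class $\mathcal H$ and a real string $s\in\mathcal L(S/G)$, let $\mathcal A(s)$ be the set of explanations $(S',t)$ of $\mathbb P_S(s)$ in $\mathcal H$ for which $t$ is a cover string. We call them the *alibis* of $s$.

**Lemma 1 (Forced Echo).** Let $S$ be admissible and opaque for $G(K,\mathcal N)$, and let $\mathcal H\subseteq\mathbb S$.

1. Every real string $s$ lies in $\mathcal L(S/G)$. If its last bit is $i$, then $S[s]\cap\{c_0,c_1\}=\{c_i\}$.
2. If $\mathbb P_S(s\,h\,p_0)$ has an innocent explanation in $\mathcal H$, then $\mathcal A(s)\neq\emptyset$.
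3. If $(S',t)\in\mathcal A(s)$, then $s$ and $t$ have the same word. If $s_1$ and $t_1$ are their prefixes with $k$ steps, then $(S',t_1)\in\mathcal A(s_1)$.
4. Distinct real strings have disjoint sets of alibis.

*Proof.* Let $s\in\mathcal L(S/G)$ be a real string with last bit $i$. The events $h$ and $p_j$ are uncontrollable, so $s\,h\,p_j\in\mathcal L(S/G)$.

An innocent explanation of its flow contains $p_j$ and does not end in $z$. It therefore has the form $(S',t\,r_jp_j)$, where $t$ is a cover string. By F2, $\mathbb P_{S'}(t)=\mathbb P_S(s)$, which gives part 2. Since $S$ is opaque, such an explanation exists in $\mathbb S$. Then F1 gives $r_j\in S'[t]=S[s]$ for both values of $j$.

The same argument for $s\,h\,p$ shows that $S[s]$ contains $c_0$ or $c_1$. It cannot contain $c_{1-i}$, since then $s\,c_{1-i}\bot\in\mathcal L(S/G)$, and every string containing $\bot$ ends in $z$. Part 1 follows by induction on the number of steps, starting from the uncontrollable string $h\triangleright$.

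Part 3 follows from F1 and F2. For part 4, suppose that two real strings have the same flow. They have the same word and, by F1 and F2, the same decision after each step. By part 1 they have the same bits, so they are equal. ∎

### C. A Sufficient Condition

Let $W_\lambda$ be the $Q\times Q$ matrix whose $(q,q')$ entry is *half* the number of $\lambda$-edges from $q$ to $q'$. The factor one half reflects that the alibis must be shared between the two values of the next bit. We identify each vertex with its unit row vector and compare vectors componentwise.

**Definition 3 (Certificate).** A *certificate* is a partial deterministic finite automaton over $A$ that can read every word of $K$, together with a nonzero vector $\nu(\phi)\in\mathbb Q_{\ge0}^Q$ for each state $\phi$. The initial state $\phi_0$ must satisfy $\nu(\phi_0)=q_0$, and each transition $\phi\xrightarrow{\lambda}\phi'$ must satisfy

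$$
\nu(\phi')\le\nu(\phi)W_\lambda. \tag{2}
$$

**Lemma 2 (Construction of Alibis).** The supervisor $S^*$ is opaque for $G(K,\mathcal N)$. If a certificate exists, then $S^*$ is boundedly opaque.

*Proof.* A *decoder* is a map $D:E^*\to\{0,1\}$ with $D(\epsilon)=0$. It *produces* the real string $s$ in (1) if some cover string $t$ with the same word satisfies $D(e_1\cdots e_k)=i_k$ for all $k$.

Let $S_D$ be the supervisor that outputs $\gamma_{D(e_1\cdots e_k)}$ when $e_1,\dots,e_k$ are the events of $E$ seen so far. It observes $\Sigma$ if $\Sigma_o=\Sigma$, and it observes $E$ if $\Sigma_o=\Sigma_c$. It needs no more states than $D$.

Suppose that $D$ produces $s$ by means of $t$, and let $i$ be the last bit of $s$. Compare $s\,h\,p_j$ under $S^*$ with $t\,r_jp_j$ under $S_D$. Likewise compare $s\,h\,p$ with $t\,c_ip$. All these strings are allowed by their supervisors. In each comparison, the two strings agree position by position in their visible events, in whether the supervisor observes the event, and in the decision that follows. Their flows are therefore equal under either mechanism.

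The strings $s\,h\,p_j$ and $s\,h\,p$, with $s$ real, are the only strings of $\mathcal L(S^*/G)$ that reach $z$. Every other string, paired with $S^*$, is its own innocent explanation. So it suffices to produce every real string.

Every word labels a path from $q_0$. Hence any one real string is produced by a decoder that outputs its bits in order, whatever edges it reads. This proves that $S^*$ is opaque.

Now take a certificate, and choose an integer $N\ge1$ such that all vectors $N\nu(\phi)$ are integral. Give each state $\phi$ its own set of *tokens*, of which $N\nu(\phi)_q$ are located at vertex $q$.

Consider a transition $\phi\xrightarrow{\lambda}\phi'$ and a vertex $q'$. Count the pairs $(\tau,e)$ in which $\tau$ is a token of $\phi$ and $e$ is a $\lambda$-edge from the location of $\tau$ to $q'$. By (2), their number is

$$
2N(\nu(\phi)W_\lambda)_{q'}\ \ge\ 2N\nu(\phi')_{q'}.
$$

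For this transition we can thus assign a distinct such pair $(\tau,e)$ to each $(\tau',i)$, where $\tau'$ is a token of $\phi'$ at $q'$ and $i\in\{0,1\}$.

Define a Moore machine over $E$ whose states are the pairs (token, bit) and whose output is the bit. On input $e$, it moves from $(\tau,0)$ and $(\tau,1)$ to $(\tau',i)$ if $(\tau,e)$ was assigned to $(\tau',i)$. All remaining transitions are self-loops. The machine is deterministic, because $(\tau,e)$ determines $\phi$ and $\lambda$.

Let $s$ be as in (1), and let $\phi_0,\dots,\phi_n$ be the run of the certificate on its word. Since $\nu(\phi_n)\ne0$, we can choose a token $\tau_n$ of $\phi_n$. For $k=n,\dots,1$, let $(\tau_{k-1},e_k)$ be the pair assigned to $(\tau_k,i_k)$ for the $k$-th transition. Then $e_1\cdots e_n$ is a path from $q_0$, and the machine started in $(\tau_0,0)$ produces $s$. The size of this machine does not depend on $s$, so $S^*$ is boundedly opaque. ∎

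### D. A Plant for Which No Bound Suffices

**Theorem 1.** Let $A=\{\lambda\}$ and $K=A^*$, and let $\mathcal N$ consist of a single loop $e$. For $G(K,\mathcal N)$ and either mechanism, the following hold.

1. The supervisor $S^*$ is opaque.
2. No admissible supervisor is $\mathcal H$-opaque for any finite $\mathcal H$.
3. Every opaque admissible $S\in\mathbb S_m$ allows a string of length $2m+4$ whose flow has no innocent explanation in $\mathbb S_m$.

*Proof.* Part 1 is Lemma 2.

The only cover string with $n$ steps is $t_n=g\triangleright(e\lambda)^n$. By Lemma 1(4), under an opaque supervisor at most $|\mathcal H|$ of the $2^n$ real strings with $n$ steps have an alibi. Taking $2^n>|\mathcal H|$ and applying Lemma 1(2) proves part 2.

For part 3, let $s$ have the bits $0^{m-1}1$, and suppose that $(S',t_m)$ is an alibi of $s$ with $S'\in\mathbb S_m$. By Lemma 1 and F1, $c_0\in S'[t_k]$ for $0\le k<m$, whereas $c_0\notin S'[t_m]$. However, the states of $S'$ after $t_0,t_1,\dots$ arise by iterating one map on at most $m$ states. The state after $t_m$ has therefore occurred before, a contradiction. By Lemma 1(2), $s\,h\,p_0$ is the required string. ∎

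Thus the linear duration given by Proposition 1(2) is optimal up to a constant factor for this plant.

## V. Undecidability of Bounded Opacity

### A. Encoding a Two-Counter Machine

A deterministic two-counter machine $\mathcal M$ has finitely many instructions. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Deciding whether $\mathcal M$ halts from zero counters is r.e.-complete [12].

If the counters hold $\xi_1$ and $\xi_2$ after $j$ steps, put $n_j=2^{\xi_1}3^{\xi_2}5^j$. Thus $n_0=1$ and $n_j\ge5^j$.

**The Language.** Let $A=\{\mathtt a,\mathtt b,\diamond,\#\}$. To each branch of a non-halting instruction we associate the following *blocks*. Here $l\ge1$, and $\pi\in\{2,3\}$ is the prime of the counter concerned.

| Branch | Blocks |
|---|---|
| increment | $(\mathtt a^2\mathtt b^{10\pi})^l$ |
| counter is zero | $(\mathtt a^2\mathtt b^{10})^l$ with $\pi\nmid l$ |
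| decrement | $(\mathtt a^{2\pi}\mathtt b^{10})^l$ |

The instruction executed in step $j+1$ has exactly one block with $2n_j$ letters $\mathtt a$. This block belongs to the branch that $\mathcal M$ takes, and it has $2n_{j+1}$ letters $\mathtt b$.

A *round* is a word

$$
\diamond B_0\diamond B_1\cdots\diamond B_k\,\#,\qquad k\ge1,
$$

where $B_0=\mathtt{bb}$, $B_k\in(\mathtt{aa})^+$, and $B_1,\dots,B_{k-1}$ are blocks of consecutive branches on a path from the initial instruction in the control graph of $\mathcal M$. The rounds form an effectively regular language $R$. Let $K_{\mathcal M}$ be the prefix-closure of $R^*$.

Write $|B|_\lambda$ for the number of letters $\lambda$ in $B$. The *discrepancies* of a round are the even integers $\Delta_j=|B_j|_{\mathtt b}-|B_{j+1}|_{\mathtt a}$. Induction on the number of steps gives two properties.

- **R1.** If $j<k$ and $\Delta_0=\dots=\Delta_{j-1}=0$, then $\mathcal M$ makes at least $j$ steps, the words $B_0,\dots,B_j$ are uniquely determined, and $|B_j|_{\mathtt b}=2n_j$.
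- **R2.** If $\mathcal M$ makes at least $T$ steps, then some round has all discrepancies zero and ends in $\diamond\,\mathtt a^{2n_T}\#$.

**The Multigraph.** We use one six-vertex multigraph $\mathcal N$ for all machines. The entry in row $q$ and column $\lambda$ below is the vector $qW_\lambda$. The coefficients $\frac12$, $1$ and $2$ stand for one, two and four parallel edges.

| | $\mathtt a$ | $\mathtt b$ | $\diamond$ | $\#$ |
|---|---|---|---|---|
| $q_0$ | $q_0$ | $q_0$ | $\frac12(q_0+u^++u^-)$ | $q_0$ |
| $u^+$ | $u^+$ | $2u^+$ | $\frac12v^+$ | $\frac12q_0$ |
| $u^-$ | $u^-$ | $\frac12u^-$ | $\frac12v^-$ | $\frac12q_0$ |
| $v^+$ | $\frac12v^+$ | $v^+$ | $d$ | $q_0$ |
| $v^-$ | $2v^-$ | $v^-$ | $d$ | $q_0$ |
| $d$ | $d$ | $d$ | $d$ | $q_0$ |

The vertices $u^\pm$ count the letters $\mathtt b$ of one block, and $v^\pm$ compare this count with the letters $\mathtt a$ of the next. The vertex $d$ stores the outcome until the round ends.

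Put $G_{\mathcal M}=G(K_{\mathcal M},\mathcal N)$. Its event sets and its echo supervisor do not depend on $\mathcal M$.

For $\omega=\lambda_1\cdots\lambda_n$, let $\mu(\omega)=q_0W_{\lambda_1}\cdots W_{\lambda_n}$. Then $2^n\mu(\omega)_q$ is the number of paths from $q_0$ to $q$ labelled $\omega$. Consider a prefix of a round of the form

$$
\omega=\diamond B_0\cdots\diamond B_j\diamond B,\qquad B\in\{\mathtt a,\mathtt b\}^*,\qquad \Delta_0=\dots=\Delta_{j-1}=0. \tag{3}
$$

**Lemma 3 (Path Counts).** For $\omega$ as in (3), put $\theta=2^{-j-2}$, $\beta=|B|_{\mathtt b}$ and $\Delta=|B_j|_{\mathtt b}-|B|_{\mathtt a}$. Then

$$
\mu(\omega)=\theta\left(q_0+2^{\beta}u^++2^{-\beta}u^-+2^{\Delta}v^++2^{-\Delta}v^-\right)+(1-4\theta)\,d. \tag{4}
$$

If $\omega\#$ is a round, then

$$
\mu(\omega\#)=\left(1+\theta\,(2^\Delta+2^{-\Delta}-2)\right)q_0\ \ge\ q_0. \tag{5}
$$

*Proof.* The table gives $\mu(\diamond\mathtt{bb}\diamond)=\frac14(q_0+u^++u^-+4v^++\frac14v^-)$, which is (4) for $j=0$ and $B=\epsilon$.

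Appending $\mathtt a$ lowers $\Delta$ by one, and appending $\mathtt b$ raises $\beta$ by one. In both cases the table preserves (4). If $\Delta=0$, appending $\diamond$ gives

$$
\tfrac\theta2\left(q_0+u^++u^-+2^\beta v^++2^{-\beta}v^-\right)+(1-2\theta)\,d,
$$

which is (4) for $j+1$ and $B=\epsilon$. Finally, if $\omega\#$ is a round, then $\beta=0$, and multiplying (4) by $W_\#$ gives (5). ∎

### B. Correctness of the Reduction

By (5), a round with zero discrepancies preserves the average number of alibis. We first show that a small number of alibis cannot be shared evenly during such a round.

**Lemma 4 (Long Computations Need Many Candidates).** Suppose that $\mathcal M$ makes at least $T$ steps. If an admissible supervisor is $\mathcal H$-opaque for $G_{\mathcal M}$, then $|\mathcal H|\ge4^{5^T}$.

*Proof.* We may assume that $\mathcal H$ is finite. The supervisor is opaque, so Lemma 1 applies.

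Let $\rho=\rho'\mathtt a^n\#$ be the round from R2, where $n=2n_T$. By (5), exactly $2^{|\rho|}$ paths from $q_0$ are labelled $\rho$, and all of them end in $q_0$.

Among the real strings whose word lies in $\rho^*$, choose $s$ so that $N=|\mathcal A(s)|$ is least. Lemma 1(2) gives $N\ge1$. There is only one cover string with zero steps, so $N\le|\mathcal A(h\triangleright)|\le|\mathcal H|$.

Let $U$ be the set of pairs obtained from some $(S',t)\in\mathcal A(s)$ by extending $t$ along a path labelled $\rho$. Then $|U|=N2^{|\rho|}$. The string $s$ has $2^{|\rho|}$ real extensions $s'$ by the word $\rho$. By Lemma 1(3) and (4), the sets $\mathcal A(s')$ are disjoint subsets of $U$. By the choice of $s$, each has at least $N$ elements. Consequently, *these sets partition $U$, and each has exactly $N$ elements.*

Fix $(S',t)\in\mathcal A(s)$. By (4), some path labelled $\rho'$ leads from $q_0$ to $v^-$. Extend $t$ along it to a cover string $t_1$. The vertex $v^-$ has four loops labelled $\mathtt a$ and two outgoing edges labelled $\#$. Hence $2\cdot4^n$ elements of $U$ extend $(S',t_1)$.

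Each of these elements belongs to some $\mathcal A(s')$. Let $s_1$ be the prefix of that $s'$ with as many steps as $t_1$. By Lemma 1(3), $(S',t_1)\in\mathcal A(s_1)$. By Lemma 1(4), the string $s_1$ is therefore the same for all these elements.

But $s_1$ has only $2^{n+1}$ real extensions by the word $\mathtt a^n\#$, and each has $N$ alibis. Thus $2\cdot4^n\le2^{n+1}N$, and

$$
|\mathcal H|\ge N\ge2^n\ge4^{5^T}.\qquad\blacksquare
$$

For the converse we must also handle rounds with nonzero discrepancies, which can be arbitrarily long. The first discrepancy yields enough alibis to ignore the rest of the round.

**Lemma 5 (Halting Gives a Bound).** If $\mathcal M$ halts, then $S^*$ is boundedly opaque for $G_{\mathcal M}$.

*Proof.* By Lemma 2, it suffices to build a certificate. Call a proper prefix of a round *clean* if it is a prefix of $\diamond\mathtt{bb}$, or if it has the form (3) with $\Delta\ge-1$.

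There are finitely many clean words. Indeed, R1 bounds $j$ by the halting time and determines $B_0,\dots,B_j$. Moreover, $|B|_{\mathtt a}\le2n_j+1$, and $B$ has no more than 30 consecutive letters $\mathtt b$.

The certificate has the following states:

- each clean word $\omega$, with $\nu(\omega)=\mu(\omega)$;
- a state $O_j$ for each $j$ from zero to the halting time, with $\nu(O_j)=2^{-j}v^-+(1-2^{-j})d$;
- a state $F$, with $\nu(F)=d$.

All these vectors are nonzero. The initial state is $\epsilon$, and $\nu(\epsilon)=q_0$.

Let $\omega$ be clean, and let $\omega\lambda$ be a prefix of a round. Exactly one of the following cases holds.

1. *The word $\omega\lambda$ is clean.* Move to $\omega\lambda$. Then (2) holds with equality.
2. *We have $\lambda=\#$.* Move to $\epsilon$. Then (2) follows from (5).
3. *The word $\omega$ has the form (3), $\lambda=\mathtt a$ and $\Delta=-1$.* Formula (4) applies to $\omega\mathtt a$ with $\Delta=-2$. It gives $\mu(\omega\mathtt a)\ge4\theta v^-+(1-4\theta)d=\nu(O_j)$. Move to $O_j$.
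4. *The word $\omega$ has the form (3), $\lambda=\diamond$ and $\Delta\ne0$.* Here $B$ is a complete block, so $\Delta$ is even and hence at least $2$. By (4), the coefficient of $d$ in $\mu(\omega\diamond)$ is at least $(1-4\theta)+4\theta=1$. Move to $F$.

Let $O_j$ loop on $\mathtt a$ and $\mathtt b$, move to $F$ on $\diamond$, and move to $\epsilon$ on $\#$. Let $F$ loop on $\mathtt a$, $\mathtt b$ and $\diamond$, and move to $\epsilon$ on $\#$. The last two rows of the table show that these transitions satisfy (2).

This automaton reads every round from $\epsilon$ and returns to $\epsilon$. It therefore reads every word of $K_{\mathcal M}$. ∎

**Theorem 2.** Fix either mechanism, and either $\Sigma_o=\Sigma$ or $\Sigma_o=\Sigma_c$. For every $\mathcal M$, the two-state supervisor $S^*$ is opaque for $G_{\mathcal M}$, and the following are equivalent:

1. $\mathcal M$ halts;
2. $S^*$ is boundedly opaque;
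3. some admissible supervisor is boundedly opaque;
4. some admissible supervisor is $\mathcal H$-opaque for some finite $\mathcal H\subseteq\mathbb S$.

Consequently, Problems 1 and 2 are r.e.-complete, already over a fixed alphabet and with one secret state. Moreover, there is no computable function $f$ such that every solvable instance of Problem 2 over this alphabet has an $f(|X|)$-opaque admissible supervisor.

*Proof.* Opacity of $S^*$ is Lemma 2. Lemma 5 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. If $\mathcal M$ does not halt, Lemma 4 applies for every $T$ and excludes every finite $\mathcal H$. This gives $4\Rightarrow1$.

The plant $G_{\mathcal M}$ is computable from $\mathcal M$, so both problems are r.e.-hard. They are r.e. by Proposition 1(1). Finally, a function $f$ as stated would let us decide halting by testing the finitely many admissible supervisors in $\mathbb S_{f(|X|)}$. ∎

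**Remark 1 (Two States Are Necessary).** A one-state opaque supervisor is $1$-opaque. Indeed, if its decision is $\gamma$, then by F1 every explanation of one of its flows uses a string in $\gamma^*$, and F3 applies. Thus Problem 1 is decidable for one-state supervisors.

**Remark 2 (Other Prior Knowledge).** Lemma 4 uses only the cardinality of $\mathcal H$. The equivalence with halting therefore persists if $(\mathbb S_m)$ is replaced by any increasing sequence of finite classes whose union contains all finite-state supervisors. A bound on program length is one example. When $\Sigma_o=\Sigma$, the supervisors $S_D$ in Lemma 2 are admissible. In that case Theorems 1 and 2 also hold for an intruder that knows $\Sigma_o$ and $\Sigma_c$.

## VI. The Decidable Architectures

An *architecture* is a transitively closed set $\mathcal I$ of inclusions among the symbols $\Sigma_o$, $\Sigma_c$ and $\Sigma_a$. It defines the class of all instances that satisfy these inclusions.

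**Theorem 3.** Fix either mechanism and an architecture $\mathcal I$.

1. Problem 1 is decidable on $\mathcal I$ if and only if $\mathcal I$ contains $\Sigma_o\subseteq\Sigma_a$.
2. Problem 2 is decidable on $\mathcal I$ if and only if $\mathcal I$ contains one of
$$
\Sigma_o\subseteq\Sigma_a,\qquad\Sigma_c\subseteq\Sigma_a,\qquad\Sigma_a\subseteq\Sigma_c. \tag{6}
$$

Under each inclusion in (6), a boundedly opaque admissible supervisor exists if and only if an opaque admissible supervisor exists.

*Proof.* We begin with the last assertion. Together with Proposition 1(3), it gives the decidable cases of Problem 2. Let $S$ be admissible and opaque.

*Case $\Sigma_o\subseteq\Sigma_a$.* Let $(S',t)$ explain $\mathbb P_S(s)$. After its first entry, this flow has no entry of the form $(\epsilon,\gamma)$. Hence $S'$ changes its decision along $t$ only at visible events.

Let $s_1$ and $t_1$ be prefixes of $s$ and $t$ with equally many visible events. Then $S'[t_1]=S[s_1]$ by F1 and F2. Also $S[s_1]=S[t_1]$, because $P_o(s_1)=P_o(t_1)$. Thus $t\in\mathcal L(S/G)$. The flow of a string under $S$ depends only on its visible events, so $(S,t)$ also explains $\mathbb P_S(s)$.

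It follows that $S$ is $\{S\}$-opaque. A supervisor in $\mathbb S_m$ is therefore boundedly opaque exactly when it is $m$-opaque, which decides Problem 1. By Proposition 1(3), $S$ can be chosen finite-state, and it is then boundedly opaque.

*Case $\Sigma_c\subseteq\Sigma_a$.* Put $\gamma=\Sigma_{uc}$, and let $s\in\mathcal L(S_\gamma/G)\subseteq\mathcal L(S/G)$. An innocent explanation $(S',t)$ of $\mathbb P_S(s)$ has $P_a(t)=P_a(s)$, so $t\in\gamma^*$. By F3, the admissible supervisor $S_\gamma$ is $1$-opaque.

*Case $\Sigma_a\subseteq\Sigma_c$.* Put $\gamma=\Sigma\setminus\Sigma_a\supseteq\Sigma_{uc}$ and $L=\mathcal L(S/G)\cap\gamma^*$. For $s\in L$, every explanation of $\mathbb P_S(s)$ uses a string in $\gamma^*$. By F3, $\mathbb P_{S_\gamma}(s)$ has an innocent explanation in $\mathbb S_1$.

Under decision-triggered issuance, $S_\gamma$ has only one flow, so it is $1$-opaque. Under observation-triggered issuance, its flow on $s$ depends only on $|P_o(s)|$. If $P_o(L)$ is infinite, then it contains words of every length, and $S_\gamma$ is again $1$-opaque.

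There remains observation-triggered issuance with $P_o(L)$ finite. Let $\hat S$ output $S(\alpha)\cap\gamma$ on observations $\alpha\in P_o(L)$, and $\gamma$ on all others. It is admissible and finite-state, and its closed-loop language is $L$. It is opaque, since we may intersect the decisions of each explaining supervisor with $\gamma$ as well. It has finitely many flows, so it is boundedly opaque by Proposition 1(2).

*Undecidable cases of Problem 2.* Suppose that $\mathcal I$ contains none of (6). Its nontrivial inclusions are then among $\Sigma_a\subseteq\Sigma_o$, $\Sigma_c\subseteq\Sigma_o$ and $\Sigma_o\subseteq\Sigma_c$. If the last is absent, the instances of Theorem 2 with $\Sigma_o=\Sigma$ satisfy $\mathcal I$. If it is present, transitivity excludes the first, and the instances with $\Sigma_o=\Sigma_c$ satisfy $\mathcal I$.

*Undecidable cases of Problem 1.* Suppose that $\mathcal I$ does not contain $\Sigma_o\subseteq\Sigma_a$. Take $G_{\mathcal M}$ and $S^*$ with $\Sigma_o=\Sigma$.

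If $\mathcal I$ does not contain $\Sigma_c\subseteq\Sigma_a$, enlarge $\Sigma_c$ to $\Sigma$. The instance then satisfies $\mathcal I$, and bounded opacity of $S^*$ is unaffected.

Otherwise, transitivity excludes $\Sigma_o\subseteq\Sigma_c$. Delete the transitions labelled $p$, add $c_0$ and $c_1$ to $\Sigma_a$, and put $\Sigma_c=\Sigma_a$. This instance satisfies $\mathcal I$, and $S^*$ is admissible. For $S=S^*$, Lemma 1(1) holds by definition, and the proofs of the other parts of Lemma 1 are unchanged. In Lemma 2, only the strings $s\,h\,p_j$ now need explanations, and these are unchanged too. Hence Lemmas 4 and 5 apply to $S^*$, which is boundedly opaque exactly when $\mathcal M$ halts. ∎

## VII. Conclusion

The synthesis result of [1] needs no assumption on the event sets. We showed that this generality depends on an intruder that accepts arbitrarily large supervisors as explanations. If some memory bound must be public, solvability can be lost, and it is undecidable whether it is lost, even under full observation. Among assumptions given by inclusions between the three event sets, exactly those that imply one of (6) make synthesis decidable again. We have not determined the exact complexity of opacity under a given bound, nor have we treated randomized or nondeterministic supervisors.

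## Appendix

**Proof of Proposition 1**

*Part 1.* The closed loop of a finite-state supervisor is a finite automaton in which each transition emits at most one flow entry. Hence the flows of $S$ form an effectively regular language. Since $\mathbb S_m$ is finite, so do the flows with an innocent explanation in $\mathbb S_m$. The supervisor is $m$-opaque exactly when the first language is contained in the second. Enumerating $m$, and for Problem 2 also the admissible supervisors in $\mathbb S_m$, shows that both problems are r.e.

*Part 2.* Let $(S',t)$ be an innocent explanation. Write

$$
t=w_1\sigma_2w_2\cdots\sigma_nw_n,
$$

where $\sigma_k$ emits the $k$-th entry and the strings $w_k$ emit nothing. The decision is constant along each $w_k$. Remove cycles of the plant from each $w_k$ until $|w_k|<|X|$. The resulting string $t'$ reaches $\delta(t)$, and $|t'|<n|X|$.

Attach to each remaining event the decision that followed it in $t$. These decisions change only at events observed by $S'$. Let $S''$ observe the same events as $S'$ and count its observations, stopping at the number that occur in $t'$. It outputs $S'[\epsilon]$ at count zero. At count $k$, it outputs the decision attached to the $k$-th observed event of $t'$. Then $S''\in\mathbb S_{n|X|}$, $t'\in\mathcal L(S''/G)$, and $\mathbb P_{S''}(t')=\mathbb P_{S'}(t)$ under either mechanism.

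*Part 3.* We recall the method of [1] in a form that keeps the candidate's observed events explicit. A nondeterministic finite automaton first guesses a set of observed events. It then guesses a run with decisions, storing the plant state and the decision in force. It allows only enabled events, and it allows the decision to change only at observed events. It reads the resulting flow and accepts in non-secret states.

Every guessed run is realized by a counting supervisor as in part 2. The automaton therefore accepts exactly the flows that have an innocent explanation.

Determinize this automaton and run it alongside the plant on the flow of the true supervisor. Opacity becomes the requirement that it always be in an accepting state. This is a finite safety game in which the supervisor observes $\Sigma_o$. The subset construction on the supervisor's knowledge [1, Sections IV and V] decides the game and yields a finite-state winning supervisor whenever one exists. ∎
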